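# A Short Proof of Linear Convergence for Learning Latent Variables with Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani and Hegde showed that gradient descent with approximate low-rank projections converges linearly to the latent component of a Gaussian graphical model. We give a simpler proof. Its main step treats the approximate head projection by Pythagoras' theorem and the triangle inequality in an auxiliary norm. The resulting bound holds for every step size and implies the original one, with the original constants. One correction to the original statement is necessary, as an example shows: the subspace in its noise term needs one more dimension. We also treat exact projections, and derive the $O(pr)$ sample complexity directly from the likelihood.

## 1 Introduction

### 1.1 Setup

Let $X_1,\dots,X_n$ be independent samples from $\mathcal N(0,\Sigma^*)$ in $\mathbb R^p$, and put $C=\frac1n\sum_iX_iX_i^T$. In the model of Soltani and Hegde [SH17], the precision matrix is $\Theta^*=(\Sigma^*)^{-1}=S^*+L^*$. The matrix $S^*\succ0$ is known. The unknown matrix $L^*\succeq0$ has rank at most $r$ and accounts for the latent variables. It is estimated from the loss

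$$F(L)=-\log\det(S^*+L)+\langle S^*+L,C\rangle,\qquad \nabla F(L)=C-(S^*+L)^{-1}.\tag{1}$$

Two algorithms are analyzed in [SH17]. EP-LVM is gradient descent with exact low-rank projections, at cubic cost per step. AP-LVM uses two approximate projections, a *head* and a *tail*, at cost $\widetilde O(p^2r)$ per step. The main result [SH17, Theorem 4.3] is the linear convergence of AP-LVM under restricted strong convexity and smoothness (RSC/RSS). Its companion for EP-LVM is [SH17, Theorem 4.1].

### 1.2 Our contributions

We reprove both theorems for the same algorithms.

**A short proof.** The analysis of AP-LVM consists of two lemmas of a few lines each and one chain of inequalities. Its only external input is the Eckart–Young theorem.

**No loss of strength.** We keep general RSC/RSS losses, the same rank orders, and arbitrary noise. Our contraction factor and noise coefficient are at most those of [SH17] throughout its range of step sizes (Corollary 3). The noise term printed there is too small to be correct (Example 4). We repair it by adding one direction to the subspace on which the noise is measured. The statistical rate is unaffected.

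**The likelihood.** The loss (1) does not satisfy RSC/RSS globally, since it grows only linearly along positive semidefinite (psd) rays. We show that the same proof applies to it, through a single induction (Theorem 5).

| Analysis | Loss | Noise | Treatment of the head step | Contraction factor |
|---|---|---|---|---|
| [HIS15] | least squares | yes | two-sided estimate, then a scalar inequality | order $\sqrt\varepsilon$ |
| [SH17] | RSC/RSS | yes | two-sided estimate, then a claim from [HIS16] | order $\sqrt\varepsilon$ |
| [FGJR19] | least squares | no | expanded square, cross term, two-sided estimate | order $\sqrt\varepsilon$ |
| **This paper** | RSC/RSS | yes | Pythagoras, triangle inequality | order $\varepsilon$ |

*Table 1. Analyses of head–tail iterations. The last column refers to the limit of an exact head projection. Here $\varepsilon$ is the restricted isometry constant, or $1-m/M$ for RSC/RSS constants $m,M$.*

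### 1.3 Techniques

Let $D$ be the current error and $V$ the subspace chosen by the head projection. The proof in [SH17] asks how much of $D$ lies in $V$. It bounds the projected gradient from below and from above, and compares the two bounds. It then converts the result into a bound on the part of $D$ outside $V$. That conversion is nonlinear in the noise, and a separate claim is needed to linearize it.

We ask instead how much of the *gradient* is discarded inside $V+\mathbb RD$. The head guarantee says that this amount is at most a certain norm of the gradient. That norm is the Frobenius norm with the direction of $D$ shrunk by a fixed factor. Since the scaled gradient is close to $D$, the triangle inequality finishes the estimate. Curvature and noise enter together, as one additive perturbation.

To show that the scaled gradient is close to $D$, we apply the definition of RSC/RSS to three pairs of points. This replaces the operator forms of RSC/RSS that [SH17] uses without proof.

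## 2 Relation to Prior Work

The sparse plus low-rank model for precision matrices is due to Chandrasekaran, Parrilo and Willsky [CPW12]. A factorized nonconvex estimator is studied in [XMG17]. A later method of Soltani and Hegde [SH17b] omits the head projection but enlarges the rank of the iterates, so its analysis concerns a different algorithm.

For exact projections, EP-LVM is a form of singular value projection [JMD10]. Our treatment of its projection step is the standard one for iterative hard thresholding [BD09; FR13, Chapter 6]. Restricting the gradient to a small subspace that contains the error is also a standard device from that literature.

The head–tail iteration comes from Hegde, Indyk and Schmidt [HIS15, HIS16], and we use their treatment of the tail step. Giryes and Needell [GN15] use both kinds of guarantee in a related greedy method. The head analysis of [SH17] descends from [HIS15, Lemma 10]. Extensions to general losses under graph-structured sparsity appear in [ZC16, ZCY19].

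The shortest earlier head–tail analysis that we know, and the closest to ours, is that of Foucart, Gribonval, Jacques and Rauhut [FGJR19, Theorem 6]. It covers noiseless least squares. They too estimate the distance from the error to the projected gradient directly, using orthogonality. They then bound a cross term, and bound the norm of the projected gradient from both sides. The auxiliary norm in Lemma 7 replaces these three estimates and accommodates noise with no further work.

Finally, Lemma 6 rests on the three-point identity for Bregman divergences [CT93], used as in the textbook proof of co-coercivity. Inequalities of this type are known. For example, [MZ26, Lemma 1] gives a sharper, centered version for twice differentiable functions under a joint rank condition.

## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The extreme eigenvalues of $S^*$ are $S_p\le S_1$. For a linear space $U$ of matrices, $\mathcal P_U$ is the orthogonal projection onto $U$. We call $U$ a *rank-$k$ subspace* if all its elements have rank at most $k$. This includes the spans of $k$ rank-one matrices used in [SH17].

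Let $A_k$ be a best rank-$k$ approximation of $A$. The Eckart–Young theorem gives

$$\|A_k\|^2=\sum_{i\le k}\sigma_i(A)^2,\qquad \|A_k\|=\max\{\langle A,Z\rangle:\operatorname{rank}Z\le k,\ \|Z\|=1\}.\tag{2}$$

Hence $\|A_{4k}\|\le2\|A_k\|$, and $\|\mathcal P_UA\|\le\|A_k\|$ for every rank-$k$ subspace $U$.

**Definition (RSC/RSS).** For a differentiable $f$, let $\Delta(X,Y)=f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle$. We say that $f$ satisfies RSC/RSS *at rank $k$*, with constants $0<m\le M$, if

$$\tfrac m2\|X-Y\|^2\le\Delta(X,Y)\le\tfrac M2\|X-Y\|^2$$

whenever $X$ and $Y$ have rank at most $k$.

**Definition (Tail and head projections).** Fix $c_{\mathcal T}>1$ and $0<c_{\mathcal H}<1$.

- A tail projection returns $\mathcal T(A)=\mathcal P_WA$ for a rank-$r$ subspace $W$ with $\|A-\mathcal P_WA\|\le c_{\mathcal T}\|A-A_r\|$.
- A head projection returns $\mathcal H(A)=\mathcal P_VA$ for a rank-$2r$ subspace $V$ with $\|\mathcal P_VA\|\ge c_{\mathcal H}\|A_{2r}\|$.

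The ranks $r$ and $2r$ are those used by AP-LVM. Given a step size $\eta>0$, we set

$$s=\sqrt{1-c_{\mathcal H}^2},\qquad a=|1-\eta M|,\qquad\varepsilon=1-m/M.$$

These measure the inexactness of the head, the mismatch of the step size, and the variation in curvature.

## 4 Algorithms and Analysis

For a loss $f$, both algorithms start at $L^0=0$ and iterate as follows:

$$\begin{aligned}
\textbf{EP-LVM:}\quad&L^{t+1}=\mathcal P_r^+\big(L^t-\eta\nabla f(L^t)\big),\\
\textbf{AP-LVM:}\quad&L^{t+1}=\mathcal T\big(L^t-\eta\,\mathcal H(\nabla f(L^t))\big).
\end{aligned}$$

Here $\mathcal P_r^+$ returns a nearest psd matrix of rank at most $r$. We write $D^t=L^t-L^*$ for the error and $N=\nabla f(L^*)$ for the noise. The rates in [SH17] are expressed through

$$q(\eta)=\sqrt{1+M^2\eta^2-2m\eta}=\sqrt{a^2+2\eta(M-m)}.$$

We begin with exact projections. All proofs are in the appendix.

**Theorem 1 (Linear convergence of EP-LVM).** *Let $f$ satisfy RSC/RSS at rank $3r$. For every $\eta>0$ and every subspace $J_t$ containing $D^{t+1}$,*

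$$\|D^{t+1}\|\le2(a+\eta M\varepsilon)\|D^t\|+2\eta\|\mathcal P_{J_t}N\|.$$

*If $M/m\le2/\sqrt3$ and $0.5/M\le\eta\le1.5/m$, the coefficient of $\|D^t\|$ is at most $\rho=2q(\eta)$.*

The second assertion gives the inequality of [SH17, Theorem 4.1]. The condition $\rho<1$ stated there must be read as a further restriction on $\eta$, since $m=M$ and $\eta=0.5/M$ give $\rho=1$.

We now turn to the main theorem.

**Theorem 2 (Linear convergence of AP-LVM).** *Let $f$ satisfy RSC/RSS at rank $2r$. Let $V_t$ be the head subspace at step $t$, and put $U_t=V_t+\mathbb RD^t$. For every $\eta>0$ and $t\ge0$,*

$$\|D^{t+1}\|\le(1+c_{\mathcal T})\Big[\big(s+a+(4+2a)\varepsilon\big)\|D^t\|+\frac{2+a}{M}\|\mathcal P_{U_t}N\|\Big].$$

At $\eta=1/M$ the contraction factor is $(1+c_{\mathcal T})(s+4\varepsilon)$. To recover the original form of the theorem, set

$$\eta_0=c_{\mathcal H}m-q(1),\qquad s_0=\sqrt{1-\eta_0^2},\qquad\rho_0=\frac1{1+c_{\mathcal T}}-s_0,$$

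$$\rho_1=(1+c_{\mathcal T})\big(q(\eta)+s_0\big),\qquad\rho_2=(1+c_{\mathcal T})\Big(1+\frac{\eta_0}{s_0}\Big).$$

**Corollary 3 (The constants of [SH17, Theorem 4.3]).** *In Theorem 2, suppose that $\rho_0,\eta_0>0$ and $(1-\rho_0^2)/M\le\eta\le(1+\rho_0^2)/m$. Then*

$$\|D^{t+1}\|\le\rho_1\|D^t\|+\rho_2\|\mathcal P_{U_t}N\|.$$

Positivity of $\rho_0$ and $\eta_0$ is implicit in [SH17]. If $\rho_0\le0$, then $\rho_1\ge1$ and no contraction is asserted. If $\rho_0>0$ and $\eta_0\le0$, then $\rho_2$ is negative. We do not need the additional hypothesis $M^2/m^2\le1/(1-\rho_0^2)$ made there.

The printed theorem has $V_t$ in place of $U_t$. Its proof produces noise terms on two different subspaces and merges them into one on $V_t$. That version is false.

**Example 4.** Take $p=3$, $r=1$, $L^*=e_3e_3^T$, $f(L)=\frac12\|L\|^2$ and $\eta=1$. Then $m=M=1$ and $\eta_0=c_{\mathcal H}$. For $c_{\mathcal H}$ near $1$, all the hypotheses hold and $\rho_1=(1+c_{\mathcal T})s<1$. Every iterate is zero and has zero gradient, so $V_t=\operatorname{span}\{e_1e_1^T,e_2e_2^T\}$ is a valid head subspace. As $N=L^*$ is orthogonal to $V_t$, the printed inequality reads $1\le\rho_1$. The same obstruction arises for (1) when $C=(S^*)^{-1}$.

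The correction is harmless for estimation. Since $U_t$ is a rank-$4r$ subspace, we still have $\|\mathcal P_{U_t}N\|\le2\sqrt r\,\|N\|_2$.

Our last result concerns the likelihood itself and assumes no RSC/RSS. The iterates of AP-LVM need not be symmetric; as in [SH17], the algorithm uses the gradient formula (1) throughout. Fix $\delta>0$, put $R=\|L^*\|+\delta$, and choose

$$\beta\ge S_1+\|L^*\|_2+R,\qquad 0<\alpha\le\begin{cases}S_p&\text{for EP-LVM},\\ S_p-R&\text{for AP-LVM}.\end{cases}$$

With $M=\alpha^{-2}$ and $m=\beta^{-2}$, define

$$\begin{aligned}
\text{EP-LVM:}\quad&\gamma=2(a+\eta M\varepsilon),&&\tau=2\eta,\\
\text{AP-LVM:}\quad&\gamma=(1+c_{\mathcal T})\big(s+a+(2+a)\varepsilon\big),&&\tau=(1+c_{\mathcal T})(2+a)/M.
\end{aligned}$$

These are at most the corresponding coefficients in Theorems 1 and 2.

**Theorem 5 (Estimation error).** *Run either algorithm on the loss (1). Suppose that $\gamma<1$, $n\ge p$, and*

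$$\vartheta:=\frac{22\,\tau}{(1-\gamma)S_p}\sqrt{\frac{rp}n}\le\delta.$$

*Then, with probability at least $1-2e^{-p}$, all iterates are well defined and*

$$\|L^t-L^*\|\le\gamma^t\|L^*\|+\vartheta\qquad\text{for all }t\ge0.$$

The spectral conditions of [SH17, Theorems 4.2 and 4.4] give $\gamma<1$ at $\eta=\alpha^2$. To see this, put $K=(1+\sqrt r)\|L^*\|_2+\delta$ and $\beta=S_1+K$.

- For EP-LVM, take $\alpha=S_p$. The condition there is $\beta^2/\alpha^2\le2/\sqrt3$, so $\gamma\le2-\sqrt3$.
- For AP-LVM, take $\alpha=S_p-K$. The bound on $\|L^*\|_2$ assumed there, with its statistical error term denoted by $\delta$, rearranges to $\alpha/\beta\ge\sqrt{1-\rho_0^2}$. Thus $\varepsilon\le\rho_0^2$. Since $0<\rho_0<1/2$ and $s\le s_0$ (see the proof of Corollary 3), we get $\gamma<(1+c_{\mathcal T})(s_0+\rho_0)=1$.

**Time complexity.** For fixed $\gamma<1$, the error falls to $2\vartheta$ within $O(\log(2+\|L^*\|/\vartheta))$ steps. The algorithms are unchanged, so a step costs what it does in [SH17]: $O(p^3)$ for EP-LVM, and $\widetilde O(p^2r)$ for AP-LVM, given $(S^*)^{-1}$ and the block Krylov projections of [MM15]. If the projections are randomized, their failure probabilities are added to that of Theorem 5.

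**Sample complexity.** For fixed $\gamma$, $\tau$ and $S_p$, Theorem 5 gives error $O(\delta)$ from $n=O(pr/\delta^2)$ samples.

## References

[BD09] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.

[CPW12] V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 2012.

[CT93] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[FGJR19] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut. Jointly low-rank and bisparse recovery: questions and partial answers. arXiv:1902.04731, 2019.

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[GN15] R. Giryes and D. Needell. Greedy signal space methods for incoherence and beyond. *Appl. Comput. Harmon. Anal.* 39, 2015.

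[HIS15] C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61, 2015. arXiv:1406.1579.

[HIS16] C. Hegde, P. Indyk and L. Schmidt. Fast recovery from a union of subspaces. *NIPS*, 2016.

[JMD10] P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.

[MM15] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.

[MZ26] A. McRae and R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[SH17] M. Soltani and C. Hegde. Fast algorithms for learning latent variables in graphical models. arXiv:1706.08936, 2017.

[SH17b] M. Soltani and C. Hegde. Fast low-rank matrix estimation without the condition number. arXiv:1712.03281, 2017.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

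[XMG17] P. Xu, J. Ma and Q. Gu. Speeding up latent variable Gaussian graphical model estimation via nonconvex optimizations. arXiv:1702.08651, 2017.

[ZC16] B. Zhou and F. Chen. Graph-structured sparse optimization for connected subgraph detection. arXiv:1609.09864, 2016.

[ZCY19] B. Zhou, F. Chen and Y. Ying. Stochastic iterative hard thresholding for graph-structured sparsity optimization. arXiv:1905.03652, 2019.

## 5 Appendix

Fix a step $t$, and write $L=L^t$ and $D=D^t$. Define $E$ by

$$\nabla f(L)/M=D+E+N/M.\tag{3}$$

The first lemma bounds $E$. The second handles the head projection.

**Lemma 6.** *If $f$ satisfies RSC/RSS at rank $r+k$, then $\|E_k\|\le\varepsilon\|D\|$.*

*Proof.* If $D=0$, then $E=0$. Otherwise, take any $Z$ of rank at most $k$ with $\|Z\|=\|D\|$. The matrices $L^*$, $L$ and $L+Z$ have rank at most $r+k$, so

$$\begin{aligned}
\langle\nabla f(L)-\nabla f(L^*),Z\rangle&=\Delta(L+Z,L^*)-\Delta(L+Z,L)-\Delta(L,L^*)\\
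&\le\tfrac M2\|D+Z\|^2-\tfrac m2\|Z\|^2-\tfrac m2\|D\|^2\\
&=M\langle D,Z\rangle+(M-m)\|D\|\|Z\|.
\end{aligned}$$

Thus $\langle E,Z\rangle\le\varepsilon\|D\|\|Z\|$, and (2) applies. ∎

**Lemma 7.** *Suppose that $\operatorname{rank}D\le2r$ and $\|\mathcal P_VG\|\ge c_{\mathcal H}\|G_{2r}\|$. With $U=V+\mathbb RD$,*

$$\|D-\mathcal P_VG\|\le s\|D\|+2\|\mathcal P_U(G-D)\|.$$

*Proof.* Let $\ell=\mathbb RD$. The formula $\nu(X)^2=\|X\|^2-c_{\mathcal H}^2\|\mathcal P_\ell X\|^2$ is a positive definite quadratic form. So $\nu$ is a norm, with $\nu\le\|\cdot\|$ and $\nu(D)=s\|D\|$.

Put $g=\mathcal P_UG$. The matrices $g$ and $G$ have the same projections onto $V$ and onto $\ell$, so $\|\mathcal P_Vg\|\ge c_{\mathcal H}\|\mathcal P_\ell g\|$. By Pythagoras' theorem and the triangle inequality,

$$\|g-\mathcal P_VG\|=\sqrt{\|g\|^2-\|\mathcal P_Vg\|^2}\le\nu(g)\le s\|D\|+\|g-D\|.$$

Adding $\|D-g\|=\|\mathcal P_U(G-D)\|$ gives the claim. ∎

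*Proof of Theorem 1.* The matrix $L^{t+1}$ is at least as close to $L-\eta\nabla f(L)$ as $L^*$ is. Expanding the squares and using (3),

$$\|D^{t+1}\|^2\le2\langle D^{t+1},D-\eta\nabla f(L)\rangle=2\langle D^{t+1},(1-\eta M)D-\eta ME-\eta N\rangle.$$

Since $D^{t+1}$ lies in $J_t$ and has rank at most $2r$,

$$\|D^{t+1}\|\le2\big(a\|D\|+\eta M\|E_{2r}\|+\eta\|\mathcal P_{J_t}N\|\big).\tag{4}$$

Lemma 6 with $k=2r$ gives the first assertion.

For the second, put $b=\eta M\varepsilon=\eta(M-m)$. The hypotheses give $1/2\le\eta M\le\sqrt3$ and $b\le\sqrt3-3/2$. Hence $2a+b\le2$, and $(a+b)^2\le a^2+2b=q(\eta)^2$. ∎

*Proof of Theorem 2.* Put $G=\nabla f(L)/M$, $H=\mathcal P_{V_t}G$ and $e=\|\mathcal P_{U_t}(G-D)\|$. Then $\|H\|\le\|\mathcal P_{U_t}G\|\le\|D\|+e$. The head guarantee is invariant under scaling, so Lemma 7 gives $\|D-H\|\le s\|D\|+2e$.

The tail projection is applied to $B=L-\eta MH$. Since $L^*$ has rank at most $r$, we have $\|\mathcal T(B)-B\|\le c_{\mathcal T}\|B-L^*\|$. Therefore

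$$\frac{\|D^{t+1}\|}{1+c_{\mathcal T}}\le\|D-\eta MH\|\le\|D-H\|+a\|H\|\le(s+a)\|D\|+(2+a)e.\tag{5}$$

As $U_t$ is a rank-$4r$ subspace, (3) yields

$$e\le\|E_{4r}\|+\|\mathcal P_{U_t}N\|/M.\tag{6}$$

Finally, $\|E_{4r}\|\le2\|E_r\|\le2\varepsilon\|D\|$ by Lemma 6 with $k=r$. ∎

This completes the convergence analysis. Passing to the constants of [SH17] is a comparison of scalars.

*Proof of Corollary 3.* From $\rho_0,\eta_0>0$ we get $\rho_0<1/2$, $s_0<1/2$ and $\eta_0>\sqrt3/2$. Put $u=m/M$, so that $q(1)^2=(M-u)^2+(1-u^2)$. Cauchy–Schwarz against the unit vector $(u,\sqrt{1-u^2})$ gives $q(1)\ge m+1-2u^2$. Hence

$$\sqrt3/2<\eta_0\le c_{\mathcal H}\big(m-q(1)\big)\le c_{\mathcal H}(2u^2-1).$$

It follows that $c_{\mathcal H}>\sqrt3/2$, $u>0.96$ and $s\le s_0$. Moreover,

$$s_0-s=\frac{c_{\mathcal H}+\eta_0}{s_0+s}\,(c_{\mathcal H}-\eta_0)\ge\sqrt3\cdot2c_{\mathcal H}(1-u^2)\ge3(1+u)\varepsilon\ge5\varepsilon.$$

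The step size satisfies $3/4\le\eta M\le5/(4u)$, so $a\le1/2$. Since also $a\le q(\eta)$, we obtain $s+a+(4+2a)\varepsilon\le s_0+q(\eta)$.

For the noise coefficient, $q(1)\ge1-m$ gives $\eta_0\le2m-1$. Thus $M\ge m>0.93$, and $(2+a)/M<2.7<1+\sqrt3<1+\eta_0/s_0$. ∎

Inequalities (4)–(6) use only the decomposition (3) and the projection guarantees. To treat the likelihood, we therefore need only a substitute for Lemma 6.

**Lemma 8.** *Let $f=F$, $M=\alpha^{-2}$ and $m=\beta^{-2}$, where $0<\alpha\le\beta$. Suppose that $\Theta^*$ has its spectrum in $[\alpha,\beta]$, and that $\Theta=S^*+L$ satisfies*

$$\big\|\Theta-\tfrac{\alpha+\beta}2I\big\|_2\le\tfrac{\beta-\alpha}2.\tag{7}$$

*Then $\Theta$ is invertible and $\|E\|\le\varepsilon\|D\|$.*

*Proof.* Condition (7) says that $\langle y-\alpha x,y-\beta x\rangle\le0$ whenever $y=\Theta x$. Equivalently, $\langle x-y/\alpha,x-y/\beta\rangle\le0$. So $\Theta$ is invertible, and $\Theta^{-1}$ satisfies (7) with the interval $[1/\beta,1/\alpha]$ in place of $[\alpha,\beta]$. The triangle inequality then gives

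$$\|I-\kappa\Theta^{-1}\|_2\le1-\kappa/\beta\qquad(0\le\kappa\le\alpha).$$

By (1), $\nabla F(L)-\nabla F(L^*)=\Theta^{-1}D\Sigma^*$, so $E=\alpha^2\Theta^{-1}D\Sigma^*-D$. If $\Theta^*v=\theta v$, then $Ev=(\kappa\Theta^{-1}-I)Dv$ with $\kappa=\alpha^2/\theta\in[\alpha^2/\beta,\alpha]$. Hence $\|Ev\|\le\varepsilon\|Dv\|$. Now square and sum over an orthonormal eigenbasis of $\Theta^*$. ∎

*Proof of Theorem 5.* We use the following standard fact [Ver12, Corollary 5.35]. For $n\ge p$ and $z\ge0$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+z$ of $\sqrt n$, with probability at least $1-2e^{-z^2/2}$. Take $z=\sqrt{2p}$ and put $x=(1+\sqrt2)\sqrt{p/n}$. With probability at least $1-2e^{-p}$,

$$\|N\|_2=\|C-\Sigma^*\|_2\le\|\Sigma^*\|_2(2x+x^2)\le\frac{11}{S_p}\sqrt{\frac pn}.$$

On this event, $\tau\|N_{4r}\|\le2\tau\sqrt r\,\|N\|_2\le(1-\gamma)\vartheta$.

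We prove the error bound by induction. It holds at $t=0$. If it holds at $t$, then $\|D\|\le R$, and the hypotheses of Lemma 8 follow:

- For EP-LVM, $L\succeq0$, so both $\Theta$ and $\Theta^*$ are symmetric with spectrum in $[\alpha,\beta]$.
- For AP-LVM, $\Theta^*$ has its spectrum in $[\alpha+R,\beta-R]$, and $\|\Theta-\Theta^*\|_2\le R$.

Thus the next iterate is defined and $\|E\|\le\varepsilon\|D\|$. Substitute this into (4) with $J_t=\mathbb RD^{t+1}$, or into (5) and (6). In either case,

$$\|D^{t+1}\|\le\gamma\|D^t\|+\tau\|N_{4r}\|\le\gamma^{t+1}\|L^*\|+\vartheta.\qquad∎$$
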